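\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumerate}

\title{League Structure under Hard Budgets:\\ The Population Blotto Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cx}{\le_{\mathrm{cx}}}

\begin{document}

\maketitle

\section{Abstract}
In the Population Lotto game, where budgets bind only on average, competitors sort themselves into a strict hierarchy of leagues. We determine exactly when this hierarchy survives in the Colonel Blotto game, where every allocation must respect its budget. Randomly paired players, whose private budgets follow an arbitrary distribution with finite mean, contest $K\ge2$ battlefields of values $v_1\ge\dots\ge v_K$ summing to one. We prove that the Lotto leagues persist for every budget distribution if and only if $v_1\le 1/2$ and $1/v_1+1/v_2\ge 9/2$. Under this condition there is a Nash equilibrium with the Lotto marginals and payoffs, and in every equilibrium a higher league almost surely wins every battlefield against a lower one. If $v_1<4/9$, the equilibrium marginals and payoffs are unique. The same two inequalities decide when the convex order characterizes the distributions of weighted averages of dependent uniform random variables.

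\section{Introduction}

A competitor must usually divide limited resources before learning who the opponent is, or how much the opponent has. Artiglio, Youkhana and Nishimura \cite{AYN} asked whether this kind of preparation is enough to organize a population into a hierarchy. In their Population Lotto game each player chooses a distribution of performances whose mean is the player's budget. In equilibrium the players fall into leagues, and a higher league always defeats a lower one.

That model lets a player overspend in one realization and make up for it in another. A campaign dividing its funds among districts cannot do so. Its problem is the Colonel Blotto game, and \cite{AYN} closes by proposing the population version of that game. This version is equivalent to the two-player Colonel Blotto game with independent, identically distributed private budgets. To our knowledge, the latter has been solved only for a known common budget and under a concavity assumption on the budget distribution \cite{AM}. The concavity assumption excludes all discrete and all bell-shaped distributions.

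Our main result, Theorem~\ref{thm:main}, identifies the contests in which hard budgets leave the hierarchy intact. Let $K\ge 2$ battlefields have values $v_1\ge\dots\ge v_K>0$ with sum one, and let budgets be positive with finite mean. The leagues survive for every budget distribution if and only if
\begin{equation}\label{eq:star}
v_1\le\frac12\qquad\text{and}\qquad\frac1{v_1}+\frac1{v_2}\ge\frac92 .
\end{equation}
When \eqref{eq:star} holds, the Blotto game has an equilibrium with the marginals and payoffs of the Lotto game, and every equilibrium separates the leagues. When it fails, there is a population with just two leagues that no equilibrium separates. Under a slightly stronger condition, which holds whenever $v_1<4/9$, we characterize all equilibria and show that marginals and payoffs are unique.

The first inequality in \eqref{eq:star} is familiar from the game with equal, known budgets. The second arises only when budgets vary. Values $(0.45,0.45,0.1)$ cause no difficulty if all players have the same budget, yet they can destroy the league structure. Condition \eqref{eq:star} holds whenever no battlefield carries more than $4/9$ of the total value, and the values $(m,m,1-2m)$ show that $4/9$ cannot be increased.

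Section 3 reviews earlier work, and section 4 defines the game. Section 5 solves the coupling problem from which \eqref{eq:star} comes. Section 6 proves the results on Nash equilibria. Section 7 shows that, unlike leagues, the equilibria that define sub-leagues need not survive. Section 8 lists what remains open, and the appendix holds the calculations for section 5.

\section{Related Work}

With equal and known budgets, the Colonel Blotto game with $v_1\le1/2$ is solved by coupling uniform marginals so that their sum is constant \cite{GW,Laslier,Thomas}. Roberson \cite{Roberson} treated unequal known budgets on equal battlefields. Perchet, Rigollet and Le Gouic \cite{PRG} connected the passage from Lotto to Blotto with the theory of joint mixability \cite{WW}, and Bichler and Ghosh \cite{BG} recently gave exact samplers and an approximation scheme. In all of these papers the budgets are common knowledge.

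For private budgets, Adamo and Matros \cite{AM} showed that spending in proportion to the battlefield values is an equilibrium under a concavity assumption. For two players the assumption is that the budget distribution function is concave. Other work concerns private valuations \cite{EK}, or the Lotto relaxation with one uncertain budget \cite{PCAM}. The gambling contest of Feng and Hobson \cite{FH} is the Population Lotto game in different language. Their uniqueness theorem already gives the League Structure Uniqueness conjecture of \cite{AYN} for budgets with finite mean, and we take it as our starting point.

The closest mathematical result is due to Mao, Wang and Wang \cite{MWW}. They proved that for $K\ge3$ the possible distributions of the \emph{equally weighted} average of $K$ standard uniform variables are exactly those below the uniform in convex order, and that this is false for $K=2$. For equal battlefields, existence of our equilibrium therefore follows from \cite{FH} and \cite{MWW}, although we have not seen this observed. Like \cite{MWW}, we begin with two-point distributions and draw our couplings from \cite{WW}. Our reduction to two points uses the description of extreme points in \cite{KMS,ABSY}. What is new here is the exact condition for unequal values, the breakdown of leagues when it fails, and the results on the set of all equilibria.

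\section{The Population Blotto Game}

Fix $K\ge2$ and values $v_1\ge\dots\ge v_K>0$ with $\sum_k v_k=1$. A \emph{budget distribution} is a probability measure $\B$ on $(0,\infty)$ with finite mean. We write $B$ for its distribution function. A player with budget $b$ spends $v_kz_k$ on battlefield $k$, where the \emph{intensities} $z_k\ge0$ must satisfy $v\cdot z\le b$. The player then meets a random member of the population. Each battlefield goes to the player who spent more on it, and ties are split evenly.

A \emph{profile} $\sigma$ is a joint distribution of $(b,z)$ such that $b\sim\B$ and $v\cdot z\le b$. The payoff of an allocation $z$ against $\sigma$ is
\[
H(z,\sigma)=\sum_k v_k\Phi_k(z_k),\qquad \Phi_k(x)=\sigma(z_k<x)+\tfrac12\sigma(z_k=x).
\]
Write $H(\tau,\sigma)$ for its average under a profile $\tau$, so that $H(\tau,\sigma)+H(\sigma,\tau)=1$. The profile $\sigma$ is a \emph{Nash equilibrium} if, $\sigma$-almost surely, $z$ maximizes $H(\cdot,\sigma)$ subject to the budget $b$. In that case $H(\tau,\sigma)\le H(\sigma,\sigma)=1/2$ for every profile $\tau$. These are exactly the symmetric Bayes--Nash equilibria of the two-player game with independent private budgets drawn from $\B$.

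We write $\mu\cx\nu$ if $\int\phi\,d\mu\le\int\phi\,d\nu$ for all convex $\phi$. We write $U(J)$ for the uniform distribution on an interval $J$, and $U=U([0,1])$. The Lotto game enters through the following result.

\begin{theorem}[{\cite[Theorems 3.1 and 3.2]{FH}}]\label{thm:FH}
For each budget distribution $\B$ there is exactly one distribution function $G$ on $[0,\infty)$ such that $G$ is continuous and concave, $G(0)=0$, $\B\cx G$, and $G$ is affine on each interval on which
\[
\Delta(t)=\int_0^t\big(G(x)-B(x)\big)\,dx
\]
is positive. It is the aggregate distribution in the equilibrium of the Population Lotto game.
\end{theorem}

We call $G$ the \emph{Lotto aggregate} of $\B$, and use the same letter for its measure. The convex order gives $\Delta\ge0$ and $\Delta(\infty)=0$. The components of the open set $\{\Delta>0\}$ are the \emph{blocks} of $\B$. Note that $G=B$ if $B$ is concave, and that $G=U$ if $\B\cx U$.

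\begin{lemma}\label{lem:blocks}
Each block $J$ is bounded and satisfies $\B(J)=G(J)>0$, $G(\cdot\,|J)=U(J)$ and $\B(\cdot\,|J)\cx U(J)$. Outside the blocks, the measures $\B$ and $G$ coincide.
\end{lemma}
\begin{proof}
Where $G=1$ the function $\Delta$ is non-decreasing, and therefore zero. So $G$ has constant positive slope on each block, and blocks are bounded. If $t>0$ and $\Delta(t)=0$, then $t$ minimizes $\Delta$, so $G(t)-B(t-)\le0\le G(t)-B(t)$. Hence $B(t-)=B(t)=G(t)$. Thus $\B$ and $G$ give equal mass to each block, and to $[0,t]$ for each $t$ outside the blocks. Subtracting gives the last claim. Finally, $\Delta$ is non-negative on $J$ and vanishes at both ends, which is the convex order on $J$.
\end{proof}

By Lemma~\ref{lem:blocks}, the derivative $g(b)=G'(b)$ exists and is positive for $\B$-almost every $b$, and we ignore the other budgets. As in \cite{AYN}, a \emph{league} consists of the players with a given value of $g(b)$, and a smaller value means a higher league. The league of $b$ has the compact, possibly degenerate, interval
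\[
I(b)=\{x\ge0:\ G(x)=G(b)+g(b)(x-b)\}.
\]
The interval of a higher league lies to the right of that of a lower league, and the two share at most an endpoint.

\begin{definition}
A profile is \emph{standard} if every $z_k$ has distribution $G$. It \emph{separates the leagues} if, for two independent players $(b,z)$ and $(b',z')$, almost surely $g(b)<g(b')$ implies $z_k>z_k'$ for all $k$.
\end{definition}

\section{Coupling the Battlefields}

Call a distribution $\mu$ \emph{attainable} if it is the distribution of $\sum_kv_kU_k$ for some $U_1,\dots,U_K$, each with distribution $U$ and with any dependence. By Jensen's inequality this requires $\mu\cx U$. The attainable distributions form a convex and weakly closed set. The next lemma explains their role.

\begin{lemma}\label{lem:glue}
Suppose that for each block $J$ of $\B$ the distribution $\B(\cdot\,|J)$, rescaled from $J$ to $(0,1)$, is attainable. Then there is a standard profile with $v\cdot z=b$.
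\end{lemma}
\begin{proof}
Given $b\in J$, use the coupling for $J$, which has marginals $U(J)$. If $b$ is in no block, put $z=(b,\dots,b)$. By Lemma~\ref{lem:blocks}, each $z_k$ has distribution $G$.
\end{proof}

Our couplings come from a theorem of Wang and Wang \cite[Theorem 3.2]{WW}. It states that distributions with non-increasing densities on intervals $[a_i,b_i]$, and with means $m_i$, can be coupled to have a constant sum if and only if
\[
\sum_i a_i+\max_i(b_i-a_i)\le\sum_i m_i\le\sum_i b_i-\max_i(b_i-a_i).
\]
We need only the following case, in which the second inequality holds because $m_i\le b_i/2$.

\begin{theorem}[\cite{WW}]\label{thm:WW}
If finitely many distributions have non-increasing densities on $[0,s]$, possibly vanishing near $s$, and their means add up to $s$, then they can be coupled to have sum $s$.
\end{theorem}

We apply this twice, on a low event and on a high event.

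\begin{lemma}\label{lem:split}
Let $w_1,\dots,w_n>0$ have sum $W$, let $p,q>0$ have sum one, and let $s,c$ satisfy $pw_k\le s$ and $qw_k\le c$ for all $k$. Let $\nu=p\nu_0+q\nu_1$ have mean $W/2$, where
\begin{itemize}
\item $\nu_0$ is the point mass at $s$ or has a non-decreasing density on $[0,s]$,
\item $\nu_1$ is the point mass at $W-c$ or has a non-increasing density on $[W-c,W]$.
\end{itemize}
Put $l_k=(w_k-c)_+$ and $r_k=\min(w_k,s)$. If the mean $m$ of $\nu_0$ satisfies
\begin{equation}\label{eq:split}
pW\ \le\ 2m\ \le\ \sum_k\Big(l_k+r_k-\frac{l_kr_k}{pw_k}\Big),
\end{equation}
then $\nu$ is the distribution of $X_1+\dots+X_n$ for some $X_k\sim U([0,w_k])$.
\end{lemma}
\begin{proof}
We have $l_k\le pw_k\le r_k$. Call $h_k:[0,w_k]\to[0,1]$ \emph{admissible} if it is non-increasing, has integral $pw_k$, equals $1$ below $l_k$ and equals $0$ above $r_k$. We will give $X_k$ the density $h_k/(pw_k)$ on an event of probability $p$, and the density $(1-h_k)/(qw_k)$ on its complement. Then $X_k$ is uniform.

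If $h_k$ is the indicator of $[0,pw_k]$, twice the mean of $h_k/(pw_k)$ is $pw_k$. If $h_k$ is constant on $(l_k,r_k)$, twice the mean is
\[
\frac{l_k^2+(pw_k-l_k)(l_k+r_k)}{pw_k}=l_k+r_k-\frac{l_kr_k}{pw_k}.
\]
Admissible functions form a convex set, so by \eqref{eq:split} we can choose them so that these means add up to $m$.

On the low event, consider the $X_k$ together with $s-S_0$, where $S_0\sim\nu_0$. We omit the last variable if it is zero. All have non-increasing densities on $[0,s]$, and their means add up to $s$. Theorem~\ref{thm:WW} couples them so that $\sum_kX_k=S_0$.

On the high event, the means of the $X_k$ add up to the mean of $\nu_1$, because $\nu$ has mean $W/2$. The same argument, applied on $[0,c]$ to the variables $w_k-X_k$ and $S_1-(W-c)$ with $S_1\sim\nu_1$, gives $\sum_kX_k=S_1$.
\end{proof}

Now consider a two-point distribution $\mu\cx U$. Let the lower point have probability $p$ and the upper point probability $q$, and let $d>0$ be their distance. The points are $s$ and $1-c$, where
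\begin{equation}\label{eq:param}
s=\tfrac12-qd,\qquad c=\tfrac12-pd .
\end{equation}
The convex order amounts to $s\ge p/2$, that is, $d\le1/2$. If $d=1/2$, then $\Delta(p)=0$. The reflection $x\mapsto1-x$ lets us assume $p\le q$. Put
\[
e=\tfrac12-d,\qquad \rho=p/q\le1,\qquad\delta_k=\tfrac12-v_k .
\]
Suppose that $v_1\le1/2$, and take $w_k=v_k$ in Lemma~\ref{lem:split}. Then $c-qv_k=pe+q\delta_k\ge0$ and $s-pv_k=qe+p\delta_k\ge0$. The $k$th term on the right of \eqref{eq:split} equals $pv_k+(pv_k-l_k)(r_k-pv_k)/(pv_k)=pv_k+qT_k$, where
\[
T_k=\frac{\min(v_k,\,e+\delta_k/\rho)\,\min(v_k,\,e+\delta_k\rho)}{v_k}.
\]
Since $2s=p+2qe$, condition \eqref{eq:split} becomes
\begin{equation}\label{eq:T}
0\le 2e\le T,\qquad\text{where } T=\sum_kT_k .
\end{equation}
The uniqueness theorem will need strict inequalities here, which we obtain under the stronger condition
\begin{equation}\label{eq:strict}
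v_1\le0.49\qquad\text{and}\qquad\frac1{v_1}+\frac1{v_2}>\frac92 .
\end{equation}
This holds whenever $v_1<4/9$.

\begin{lemma}\label{lem:two}
If \eqref{eq:star} holds, then every $\mu\cx U$ supported on at most two points is attainable. If \eqref{eq:strict} holds and $0<d<1/2$, then both inequalities in \eqref{eq:T} are strict.
\end{lemma}

The proof is in the appendix. It shows that \eqref{eq:star} implies \eqref{eq:T} except in a thin region where $v_1$ is very close to $1/2$. In that region we couple the largest battlefield by hand and apply Lemma~\ref{lem:split} to the others.

Two-point distributions suffice because of the next lemma, which is known \cite{KMS,ABSY}. We include its short proof.

\begin{lemma}\label{lem:extreme}
If $\mu$ is an extreme point of the compact convex set $\{\mu:\mu\cx U\}$, then each block of $\mu$ contains at most two points of its support.
\end{lemma}
\begin{proof}
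Otherwise some block contains three disjoint compact intervals of positive mass. Some nonzero linear combination $\xi$ of the restrictions of $\mu$ to these intervals has mass zero and first moment zero. Adding $\pm\epsilon\xi$ to $\mu$ changes $\Delta$ by $O(\epsilon)$, and only on a compact subset of the block, where $\Delta$ is bounded away from zero. So $\mu\pm\epsilon\xi\cx U$ for small $\epsilon$, and $\mu$ is not extreme.
\end{proof}

\begin{theorem}\label{thm:coupling}
Every distribution $\mu\cx U$ is attainable if and only if \eqref{eq:star} holds.
\end{theorem}
\begin{proof}
Assume \eqref{eq:star}. By Lemmas~\ref{lem:glue}, \ref{lem:two} and \ref{lem:extreme}, every extreme point is attainable. The attainable set is closed and convex, so the Krein--Milman theorem gives the result.

Conversely, write $X_k=v_kU_k$ and $S=\sum_kX_k$. Attaining $S=1/2$ requires $v_1\le1/2$. Suppose that the second inequality in \eqref{eq:star} fails, so that $v_2>2/5$. Let $S$ take the values $1/3$ and $2/3$ with equal probability. This distribution is below $U$ in convex order. For $k=1,2$ define
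\[
E_k^-=\{X_k<v_k-\tfrac13\},\qquad E_k^+=\{X_k>\tfrac13\}.
\]
Each of these events has probability $1-1/(3v_k)$. On $E_k^-$ we have $S<2/3$, and hence $S=1/3$. On $E_k^+$ we have $S=2/3$. On $E_1^-\cap E_2^-$ we would have $S<1/3$, and on $E_1^+\cap E_2^+$ we would have $S>2/3$. So the four events are disjoint up to null sets, and
\[
4-\frac23\Big(\frac1{v_1}+\frac1{v_2}\Big)\le1 .
\]
This is the inequality that was assumed to fail.
\end{proof}

\section{Nash Equilibria}

We first show that the existence of one standard profile constrains all equilibria.

\begin{lemma}\label{lem:standard}
Every standard profile is a Nash equilibrium in which a player with budget $b$ earns $G(b)$. If a standard profile $\sigma^*$ exists, then every Nash equilibrium $\sigma$ has $H(\sigma^*,\sigma)=1/2$ and satisfies, almost surely,
\begin{equation}\label{eq:confine}
v\cdot z=b\qquad\text{and}\qquad z_k\in I(b)\ \text{ for all }k .
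\end{equation}
\end{lemma}
\begin{proof}
Since $G$ is concave, every $z$ with $v\cdot z\le b$ satisfies
\[
H(z,\sigma^*)=\sum_kv_kG(z_k)\le G(b)+g(b)(v\cdot z-b)\le G(b),
\]
with equality throughout if and only if \eqref{eq:confine} holds. By Lemma~\ref{lem:blocks}, and because $G$ is affine on blocks, $\int G\,d\B=\int G\,dG=1/2$. So any profile $\sigma$ with $H(\sigma,\sigma^*)\ge1/2$ attains equality almost surely. This applies to $\sigma^*$ itself. It also applies to any Nash equilibrium $\sigma$, for which $H(\sigma,\sigma^*)=1-H(\sigma^*,\sigma)\ge1/2$.
\end{proof}

\begin{lemma}\label{lem:separate}
Every standard profile separates the leagues. If a standard profile exists and $K\ge3$, then every Nash equilibrium separates the leagues.
\end{lemma}
\begin{proof}
If $g(b)<g(b')$, then \eqref{eq:confine} gives $z_k\ge z_k'$ and $z_k\ge b'>0$ for all $k$. It remains to exclude ties. These can have positive probability only at atoms of the marginals, and a standard profile has none.

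Let $K\ge3$, and let $z$ be an optimal allocation with all coordinates positive. Let $a_k$ be $v_k$ times the mass of the $k$th marginal at $z_k$, and let $a_j$ be the least of these numbers. Lower $z_j$ slightly and use the savings to raise all other coordinates. As the change tends to zero, the gain tends to $\frac12(\sum_{k\ne j}a_k-a_j)$. This is positive unless every $a_k$ is zero. So no coordinate of $z$ is at an atom.
\end{proof}

Uniqueness of the marginals is more delicate. In the Lotto game a player may move mass freely along the line, but here every deviation must fit the budget. Some restriction on the values is needed. If $v_1=1/2$ and all budgets are equal, then spending everything on the first battlefield is a Nash equilibrium, and it is not standard.

\begin{theorem}\label{thm:unique}
Suppose that either \eqref{eq:strict} holds, or $B$ is concave and the values are arbitrary. Then standard profiles exist, and a profile is a Nash equilibrium if and only if it is standard.
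\end{theorem}
\begin{proof}
Lemma~\ref{lem:glue} gives a standard profile $\sigma^*$. Under \eqref{eq:strict} this uses Theorem~\ref{thm:coupling}, and for concave $B$ there are no blocks. By Lemma~\ref{lem:standard} it remains to show that a Nash equilibrium $\sigma$ is standard. Write $H(z)=H(z,\sigma)=\sum_kv_k\Phi_k(z_k)$, and let $\bar x\le\infty$ be the top of the support of $G$. By \eqref{eq:confine}, $\Phi_k=1$ above $\bar x$.

\emph{Step 1: a supply of best responses.} Let $V(0)=0$, and for $b>0$ let $V(b)=\sup\{H(z):v\cdot z<b\}$. This function is non-decreasing and left-continuous, hence lower semicontinuous. If a random allocation $z$ has atomless marginals, its coordinates are almost surely positive continuity points of the $\Phi_k$. Hence $H(z)\le V(v\cdot z)$ almost surely. Call $z$ \emph{tight} if equality holds almost surely.

Let $z$ be tight, $j\ne k$ and $u>0$. Moving an amount $u$ from battlefield $j$ to battlefield $k$ cannot raise the payoff above $V(v\cdot z)$, except on a null set. So almost surely on $\{v_jz_j>u\}$,
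\begin{equation}\label{eq:transfer}
v_k\big[\Phi_k(z_k+u/v_k)-\Phi_k(z_k)\big]\le v_j\big[\Phi_j(z_j)-\Phi_j(z_j-u/v_j)\big].
\end{equation}

Because $\sigma$ is an equilibrium, $\int V\,d\B\le H(\sigma,\sigma)=1/2=H(\sigma^*,\sigma)$. Hence $\sigma^*$ is tight. For a block $J$ and any $\mu\cx U(J)$, Theorem~\ref{thm:coupling} gives
\[
\int V\,d\mu\ \ge\ \sum_kv_k\int\Phi_k\,dU(J),
\]
and tightness of $\sigma^*$ gives equality for $\mu=\B(\cdot\,|J)$. A lower semicontinuous affine function on a compact convex set attains its minimum at an extreme point. So on each block we may replace $\B(\cdot\,|J)$ by an extreme $\mu$ for which equality holds.

The resulting distribution $\B'$ has the same aggregate $G$, and $\int V\,d\B'=1/2$. Call its blocks \emph{cells}. By Lemma~\ref{lem:extreme}, $\B'$ has one or two support points in each cell. Any allocation $z^*$ built from $\B'$ as in Lemma~\ref{lem:glue} has marginals $G$ and mean payoff $1/2$, so it is tight.

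Let $C$ be the set of real numbers in $(0,\bar x]$ that lie in no cell. For $t_1<t_2$ in $C$, the event $\{t_1<z_k^*<t_2\}$ has positive probability and, up to null sets, does not depend on $k$.

\emph{Step 2: on a cell $J=(\alpha,\beta)$ there are constants $\lambda,\kappa_k$ such that}
\begin{equation}\label{eq:cell}
\Phi_k(x)=\kappa_k+\lambda x\ \text{ on }J,\qquad\Phi_k(x)\le\kappa_k+\lambda x\ \text{ near }\beta .
\end{equation}
Cells occur only under \eqref{eq:strict}. Then $v_1<1/2$, so there is a non-degenerate planar polygon with sides $v_k$. In other words, there are unit vectors $n_k\in\mathbb R^3$, not all parallel, with $\sum_kv_kn_k=0$. Let $\Theta$ be uniform on the unit sphere. The \emph{spherical coupling} on $[x_0-r,x_0+r]$ is
\[
z_k=x_0+r\langle n_k,\Theta\rangle .
\]
This is a form of the classical disc solution \cite{GW,Laslier,Thomas}. By Archimedes' theorem its marginals are uniform on the interval, and $v\cdot z=x_0$.

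Rescale $J$ to $(0,1)$. If $\B'$ has one point in $J$, let $z^*$ use the spherical coupling on $[0,1]$. If it has two points, use the notation \eqref{eq:param}. Here $0<d<1/2$, since $J$ is a block of $\B'$. We claim that $z^*$ can be chosen to contain the spherical couplings on $[0,2s]$ and $[1-2c,1]$ as components of positive weight. These two intervals overlap and cover $J$.

The function
\[
h_k^*=p\,\mathbf 1_{[0,\,2sv_k]}+q\,\mathbf 1_{[0,\,(1-2c)v_k]}
\]
is admissible in Lemma~\ref{lem:split}. Indeed $2ps+q(1-2c)=p$, and $v_k\le1/2$ gives $l_k\le(1-2c)v_k\le 2sv_k\le r_k$. By Lemma~\ref{lem:two} both inequalities in \eqref{eq:split} are strict. So in the proof of Lemma~\ref{lem:split} we may take $h_k=\epsilon h_k^*+(1-\epsilon)h_k'$, with $\epsilon>0$ small and $h_k'$ admissible. On the low event, the distribution of each $X_k$ is then $2s\epsilon\,U([0,2sv_k])$ plus a remainder with non-increasing density. The means of the uniform parts add up to $s$, and so do the means of the normalized remainders. Couple the former spherically and the latter by Theorem~\ref{thm:WW}. The high event is treated in the same way, which proves the claim.

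These spherical couplings are tight. Fix one, and let $n_j,n_k$ be non-parallel. Then $(z_k,z_j)$ has a positive density on an open ellipse $E$, whose two projections are the whole open interval. Let $\phi,\psi$ be smooth probability densities such that $\phi(x)\psi(y)$ has compact support in $E$. Integrate \eqref{eq:transfer} against this product, divide by $u$, and let $u\downarrow0$. We obtain
\[
\int\phi\,d\Phi_k\le\int\psi\,d\Phi_j ,
\]
and exchanging $j$ and $k$ gives equality. So $d\Phi_k$ and $d\Phi_j$ are locally the same constant multiple of Lebesgue measure. The ellipse is connected, and so is the graph of non-parallel pairs. This proves the first part of \eqref{eq:cell}.

For the second part, take the spherical coupling whose interval ends at $\beta$. The closure of $E$ meets the line $z_k=\beta$ at a point where $z_j$ is interior to the interval. Near that point the right side of \eqref{eq:transfer} equals $\lambda u$ for all small $u$. Letting $z_k\uparrow\beta$ gives $\Phi_k((\beta+u/v_k)-)\le\kappa_k+\lambda(\beta+u/v_k)$. As $\Phi_k$ is non-decreasing, \eqref{eq:cell} follows.

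\emph{Step 3: each $\Phi_k$ is continuous on $(0,\infty)$.} Call $t>0$ \emph{regular} if it lies in a cell, is the right endpoint of a cell, or exceeds $\bar x$. Near a regular point $t$, the function $\Phi_k$ is bounded above by an affine function with which it agrees just to the left of $t$. So it is continuous at $t$.

Any other $t$ belongs to $C$ and is a limit from the left of points of $C$. So for every $\epsilon>0$,
\begin{equation}\label{eq:near}
z^*\in(t-\epsilon,t)^K\quad\text{with positive probability.}
\end{equation}
Apply \eqref{eq:transfer} on this event with $u=2v_k\epsilon$. The left side is at least $v_k$ times the jump of $\Phi_k$ at $t$. The right side is at most $v_j[\Phi_j(t-)-\Phi_j(t-\epsilon-u/v_j)]$, which tends to zero with $\epsilon$. So there is no jump.

\emph{Step 4: the $\Phi_k$ coincide on $(0,\infty)$.} Let $t_1<t_2$ belong to $C$. Integrate \eqref{eq:transfer} over the event $\{t_1<z_k^*<t_2\}$, divide by $u$, and let $u\downarrow0$. The function $G$ is Lipschitz on $[t_1,t_2]$ and differentiable off a countable set, and the measures $d\Phi_k$ have no positive atoms. So Fubini's theorem and dominated convergence give
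\[
\int_{t_1}^{t_2}g\,d\Phi_k\le\int_{t_1}^{t_2}g\,d\Phi_j ,
\]
and by symmetry equality holds. By Step 2, the measures $g\,d\Phi_k$ and $g\,d\Phi_j$ also agree on subintervals of cells. Up to endpoints, each compact interval in $(0,\bar x)$ is a union of at most three intervals of these two kinds. Since $g>0$ on $(0,\bar x)$, it follows that $d\Phi_k=d\Phi_j$ on $(0,\infty)$. All the $\Phi_k$ tend to one, so they equal a common function $\Phi$ there.

\emph{Step 5: $\Phi$ is concave on $(0,\infty)$.} If not, then $\Phi$ lies strictly below one of its chords somewhere. Subtract the chord and a small convex quadratic vanishing at its ends, and take an interior minimum $t$. This gives $\gamma$ and $\epsilon>0$ such that
\[
\Phi(x)\ge\Phi(t)+\gamma(x-t)+\epsilon(x-t)^2\quad\text{near }t .
\]
This is impossible at a regular point, by the affine upper bound in Step 3. At any other point, \eqref{eq:near} and continuity show that \eqref{eq:transfer} holds with $z_j=z_k=t$ for small $u$. But its left side then exceeds $\gamma u$, and its right side is less than $\gamma u$.

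\emph{Step 6: $\Phi=G$.} Each marginal has mass $\Phi(0+)$ at zero, and $\Phi_k(0)=\Phi(0+)/2$. The allocation $(b,\dots,b)$ earns $\Phi(b)$. If $\Phi(0+)>0$, then by concavity every allocation with a zero coordinate earns strictly less. A positive mass of players would use such allocations, which is a contradiction. So the common marginal $\Phi$ has a non-increasing density.

Let $I$ be a non-degenerate league interval. By \eqref{eq:confine}, the events $\{z_k\in I\}$ and $\{b\in I\}$ agree almost surely, and the conditional means of $z_k$ and $b$ on this event are equal. The endpoints of $I$ lie in no block. So by Lemma~\ref{lem:blocks} the event has probability $G(I)$, and the conditional mean is the midpoint of $I$. A non-increasing density with its mean at the midpoint is constant, so $\Phi$ and $G$ agree as measures on $I$. Outside these countably many intervals, $z_k=b$ and $\B=G$.
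\end{proof}

We can now prove the main theorem. The case of concave $B$ in Theorem~\ref{thm:unique} is what allows us to show that \eqref{eq:star} is necessary for the hierarchy itself, and not only for standard profiles.

\begin{theorem}\label{thm:main}
For $K\ge2$ battlefields, the following are equivalent.
\begin{enumerate}[I.]
\item $v_1\le1/2$ and $1/v_1+1/v_2\ge9/2$.
\item For every budget distribution there is a Nash equilibrium in which every intensity has the Lotto aggregate distribution $G$, and a player with budget $b$ earns $G(b)$.
\item For every budget distribution a Nash equilibrium exists, and every Nash equilibrium separates the leagues.
\item For every budget distribution with exactly two leagues, some Nash equilibrium separates the leagues.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume I. Theorem~\ref{thm:coupling} and Lemmas~\ref{lem:blocks} and \ref{lem:glue} give a standard profile, so II follows from Lemma~\ref{lem:standard}. Condition I forces $K\ge3$, so III follows from Lemma~\ref{lem:separate}. The same lemma shows that II implies IV, and clearly III implies IV.

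Now assume IV and let $\mu\cx U$. By Theorem~\ref{thm:coupling} it suffices to show that $\mu$ is attainable. Fix $L$ with $L>v_1(L+1)$, and let $0<\theta<1$. Consider a population in which
\begin{itemize}
\item a fraction $L/(L+\theta)$ has budgets uniform on $(0,L)$,
\item a fraction $\theta/(L+\theta)$ has budgets $L+S$, where $S\sim\mu$.
\end{itemize}
By Theorem~\ref{thm:FH}, its Lotto aggregate has density $1/(L+\theta)$ on $(0,L)$ and density $\theta/(L+\theta)$ on $(L,L+1)$. So the two groups are its leagues. Let $\sigma$ be a Nash equilibrium that separates them.

The lower league wins nothing against the upper league, and a deviation cannot win less than nothing. So the profile of the lower league is a Nash equilibrium on its own. Its budget distribution is concave, so by Theorem~\ref{thm:unique} its intensities are uniform on $[0,L]$. A member with budget $b$ therefore earns $b/(L+\theta)$ in $\sigma$. By separation, the intensities of the upper league have the form $z_k=L+Y_k$ with $Y_k\ge0$, and $v\cdot Y\le S$.

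Take $v_1(L+1)<b<L$ and $0<y\le1$. A player with budget $b$ can choose $z_k=L+y$ and spend the rest at a common intensity, which lies in $[0,L)$, on the other battlefields. This earns at least
\[
\frac{b-v_ky+v_k\theta\,\mathbb P(Y_k<y)}{L+\theta}.
\]
Hence $\mathbb P(Y_k<y)\le y/\theta$.

The vectors $(S,Y)$ are bounded uniformly in $\theta$. Let $\theta\uparrow1$ along a weakly convergent subsequence. In the limit $S\sim\mu$, $v\cdot Y\le S$, and $\mathbb P(Y_k<y)\le y$ for $0<y\le1$. So $\mathbb E Y_k\ge1/2$, with equality only if $Y_k\sim U$. Since $\mathbb ES=1/2$, every $Y_k$ is uniform and $v\cdot Y=S$. Thus $\mu$ is attainable.
\end{proof}

\section{Sub-Leagues and Non-Transitivity}

Under \eqref{eq:star}, hard budgets cannot create non-transitive cycles across leagues. Consider groups of positive mass, each with a common budget, such that each group wins at least half of the value against the next around a cycle. In any Nash equilibrium these groups belong to one league, since by Theorem~\ref{thm:main} a lower league wins nothing against a higher one.

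The same conclusion holds for the dice that motivate \cite{AYN}. In the population Colonel Lotto game, each player divides a budget into $K$ non-negative real parts, the faces of a die, and two dice are compared by rolling them.

\begin{corollary}
For $K\ge3$ and any budget distribution, the population Colonel Lotto game has a Nash equilibrium. A profile is a Nash equilibrium if and only if $K$ times a random face of a random die has distribution $G$.
\end{corollary}
\begin{proof}
Permuting the faces at random turns a profile of dice into a Blotto profile with $v_k=1/K$, and every allocation has the same payoff against both. Apply Theorem~\ref{thm:unique}.
\end{proof}

The finer structure found in \cite{AYN} behaves differently. Sub-leagues are defined through \emph{sub-population consistent} equilibria, in which the players below any budget threshold are also in equilibrium among themselves. In the Lotto game these exist for every finite set of budgets. With hard budgets they need not exist, however many battlefields there are.

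\begin{proposition}
For any values satisfying \eqref{eq:strict}, there is a population with two budgets that has no sub-population consistent Nash equilibrium.
\end{proposition}
\begin{proof}
Take the two-point distribution \eqref{eq:param}, with $p<1$ and $d<1/2$ so large that $c<v_1$. Suppose that a consistent equilibrium exists. By Theorem~\ref{thm:unique}, intensities are uniform on $[0,1]$ in the whole population and uniform on $[0,2s]$ in the poorer group. Since $p/(2s)<1$, the richer group must have $z_1$ arbitrarily close to zero with positive probability. Its other intensities are at most one, and it spends its whole budget $1-c$. Hence $1-c\le1-v_1$, a contradiction.
\end{proof}

With three equal battlefields, an example is a population in which three quarters of the players have budget $5/12$ and the rest have budget $3/4$.

\section{Conclusion and Future Work}

Whether the league hierarchy withstands hard budgets in every population depends only on the two most valuable battlefields. If they satisfy \eqref{eq:star}, the Lotto solution is also a solution of the Colonel Blotto game with private budgets. Under \eqref{eq:strict} it describes all equilibria.

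Several questions remain. We have not determined the equilibria when \eqref{eq:star} fails. We have not proved uniqueness of the marginals when $0.49<v_1<1/2$, or when the second inequality in \eqref{eq:star} is an equality, except for concave $B$. Our joint distributions come from the Krein--Milman theorem and Theorem~\ref{thm:WW}, so an efficient sampler would need further work. It would also be natural to look for the analogue of \eqref{eq:star} for integer allocations and for matches among more than two players.

\section*{Appendix}
\subsection*{Calculations for Lemma~\ref{lem:two}}

Assume \eqref{eq:star}. The point mass at $1/2$ is attainable by Theorem~\ref{thm:WW} with $s=1/2$. If $e=0$, then \eqref{eq:T} is trivial. So let $0<e<1/2$, and put
\[
R=\sum_{k\ge3}v_k=\delta_1+\delta_2,\qquad A=\frac1{v_1}+\frac1{v_2}.
\]
On $[0,1/10]$ convexity gives $1/(\frac12-\delta)\le2+5\delta$. So $R<1/10$ would imply $A\le4+5R<9/2$. Hence $R\ge1/10$ and $\delta_2\ge R/2\ge1/20$.

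Call battlefield $k$ \emph{heavy} if $v_k>e+\delta_k/\rho$, or equivalently $v_k>c$. The heavy battlefields form an initial segment. If $k$ is not heavy, then $T_k=\min(v_k,e+\delta_k\rho)$. If it is heavy, then
\[
T_k=\frac{(e+\delta_k/\rho)(e+\delta_k\rho)}{v_k}\ge\frac{(e+\delta_k)^2}{v_k}.
\]
In each case below where we conclude $T\ge2e$, the inequality is strict under \eqref{eq:strict}.

\emph{Case 1: no battlefield is heavy.} Then $T_k\ge\min(v_k,e)\ge2ev_k$, strictly if $v_k<1/2$. So $T\ge2e$.

\emph{Case 2: battlefields 1 and 2 are heavy.} Suppose first that $T_k=v_k$ for all $k\ge3$. With $y=e+1/2$,
\[
T-2e\ge\frac{(y-v_1)^2}{v_1}+\frac{(y-v_2)^2}{v_2}+R-2e=Ay^2-6y+2\ge\frac{(3y-2)^2}{2}\ge0,
\]
strictly if $A>9/2$.

Suppose instead that $T_k<v_k$ for some $k\ge3$. Then $v_k\le1/3$ and $\delta_k\ge1/6$. If $k$ is heavy, then $T_k\ge4e\delta_k/v_k\ge2e$. If it is not, then $T_k=e+\delta_k\rho$ and $e<v_k\le R\le2\delta_2<\rho$, where the last step holds because battlefield 2 is heavy. Either way $T_k\ge7e/6$. By the Cauchy--Schwarz inequality,
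\[
T_1+T_2\ge\frac{(2e+R)^2}{1-R}\ge\frac{8eR}{1-R}\ge\frac{8e}9 .
\]
So $T\ge37e/18>2e$.

\emph{Case 3: only battlefield 1 is heavy.} Here $T_1\ge2e(e+\delta_1/\rho)\ge 2e^2$. If $T_2=v_2$, then $T_k=v_k$ for all $k\ge2$, and $T\ge2e^2+1/2>2e$. If $T_3<v_3$, then $T_2,T_3\ge e$, and $T>2e$. Otherwise $T=T_1+e+\delta_2\rho+R$. We are done unless $T\le2e$, which implies
\begin{equation}\label{eq:thin}
\frac{2e\delta_1}{\rho}+\delta_2\rho+R\le e-2e^2=2ed\le\frac18 .
\end{equation}

We draw three conclusions from \eqref{eq:thin}. First, $2ed>1/10$ and $e+d=1/2$, so
\begin{equation}\label{eq:b1}
R<\tfrac18<e,d<\tfrac38 .
\end{equation}
Second, $\delta_2\rho\le1/40$ gives $\rho\le1/2$, and hence $2e/\rho\ge\rho$. The left side of \eqref{eq:thin} is $R(1+\rho)+\delta_1(2e/\rho-\rho)$, so $\rho\le1/4$. That is,
\begin{equation}\label{eq:b2}
p\le\tfrac15 .
\end{equation}
Third, let $\Lambda=e-2e^2-1/10$, so that $0<\Lambda\le1/40$. Also $\Lambda\le e/9$, because $2e^2-8e/9+1/10$ has negative discriminant. The arithmetic--geometric mean inequality in \eqref{eq:thin} gives $8e\delta_1\delta_2\le\Lambda^2\le e/360$, so $\delta_1\delta_2\le1/2880$. Since $\delta_2\ge1/20$, we get $\delta_1\le1/144$. Then $\delta_2>0.09$, and so
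\begin{equation}\label{eq:b3}
\delta_1<\frac1{250},\qquad\frac{v_1}{v_2}>\frac{0.496}{0.404}>\frac{11}9 .
\end{equation}
This cannot happen under \eqref{eq:strict}, which proves the second assertion of Lemma~\ref{lem:two}.

\subsection*{The coupling in the remaining region}

It remains to attain $\mu$ when battlefield 1 is heavy and \eqref{eq:b1}--\eqref{eq:b3} hold. Write $\delta=\delta_1$ and define
\begin{align*}
W&=1-v_1, & M&=W-d=e+\delta, & \omega&=\min(M,d),\\
l&=v_1-c=pd-\delta, & a&=pv_1-l=pe+q\delta, & y_0&=pd+\delta .
\end{align*}
Then $l>0$, $l+M=s\le c<v_1\le W$ and $a\ge pM$. Both $a$ and $y_0$ are below $\frac3{40}+\frac1{250}<\frac18<\omega$. Let $\eta=a/\omega<1$.

Let $X_1$ be uniform on $[0,v_1]$. Put $S=s$ if $X_1<l$, and put $S=s$ with probability $\eta$ if $l<X_1<l+\omega$. In all other cases put $S=s+d$. Then $\mathbb P(S=s)=(l+a)/v_1=p$, so $S\sim\mu$. The variable $Y=S-X_1$ has mean $W/2$ and density
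\[
\frac1{v_1}\Big(\mathbf 1_{[y_0,W]}+\eta\,\mathbf 1_{[M-\omega,M]}+\mathbf 1_{[M,s]}-\eta\,\mathbf 1_{[W-\omega,W]}\Big).
\]
This density is non-decreasing on $[0,M]$ and non-increasing on $[M,W]$.

We apply Lemma~\ref{lem:split} to the distribution of $Y$, with the two lengths $v_2$ and $R$. The roles of $s$, $c$ and $p$ are played by $M$, $d$ and $\pi=\mathbb P(Y<M)$. We have
\begin{align*}
\pi v_1&=M-y_0+a=M+p(e-d-\delta)\le(1+p)M,\\
(1-\pi)v_1&=d+l-a\le(1+p)d .
\end{align*}
Since $v_1/v_2>1+p$, it follows that $\pi v_2\le M$ and $(1-\pi)v_2\le d$. The corresponding bounds for $R$ follow from \eqref{eq:b1}.

Let $m$ and $m'$ be the means of $Y$ given $Y<M$ and given $Y>M$. Monotonicity of the density gives $m\ge M/2$ and $m'\le(M+W)/2$. So $m=W/2-(1-\pi)(m'-m)\ge\pi W/2$, which is the first inequality in \eqref{eq:split}.

The pairs $(l_k,r_k)$ are $(M-R,M)$ and $(0,R)$. The second inequality in \eqref{eq:split} therefore reads $2\pi(M-m)\ge M(M-R)/v_2$, that is,
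\[
(M-y_0)^2+a\omega\ \ge\ \frac{v_1}{v_2}M(M-R).
\]
Using $M-R=v_2-d$ and $M-v_1-2y_0=-(1+2p)d$, the difference of the two sides is
\[
Md\Big(\frac{v_1}{v_2}-1-2p\Big)+y_0^2+a\omega .
\]
If $\omega=d$, then $a\omega\ge pMd\ge2p^{3/2}Md$. If $\omega=M$, then $y_0^2+a\omega\ge p^2d^2+pM^2\ge2p^{3/2}Md$. The function $2p-2p^{3/2}$ is increasing on $[0,1/5]$, and its value at $1/5$ is $0.2211\ldots<2/9$. By \eqref{eq:b2} and \eqref{eq:b3}, the difference is positive.

So $Y$ has the distribution of $X_2+Z$, with $X_2$ uniform on $[0,v_2]$ and $Z$ uniform on $[0,R]$. Join this coupling to $(X_1,S)$ along $Y$, and put $X_k=v_kZ/R$ for $k\ge3$. Each $X_k$ is uniform on $[0,v_k]$, and $\sum_kX_k=S$. This completes the proof of Lemma~\ref{lem:two}. \qed

\begin{thebibliography}{99}

\bibitem{AM} T.~Adamo and A.~Matros. A Blotto game with incomplete information. \emph{Economics Letters}, 105:100--102, 2009.

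\bibitem{ABSY} I.~Arieli, Y.~Babichenko, R.~Smorodinsky and T.~Yamashita. Optimal persuasion via bi-pooling. \emph{Theoretical Economics}, 18:15--36, 2023.

\bibitem{AYN} G.~Artiglio, A.~Youkhana and J.~Nishimura. The emergence of league and sub-league structure in the Population Lotto game. arXiv:2209.00143, 2022.

\bibitem{BG} M.~Bichler and A.~Ghosh. Efficient equilibrium computation in Colonel Blotto games. arXiv:2611.05221, 2026.

\bibitem{EK} C.~Ewerhart and D.~Kovenock. A class of $N$-player Colonel Blotto games with multidimensional private information. \emph{Operations Research Letters}, 49:418--425, 2021.

\bibitem{FH} H.~Feng and D.~Hobson. Gambling in contests with random initial law. \emph{Annals of Applied Probability}, 26:186--215, 2016.

\bibitem{GW} O.~Gross and R.~Wagner. A continuous Colonel Blotto game. RAND Research Memorandum RM-408, 1950.

\bibitem{KMS} A.~Kleiner, B.~Moldovanu and P.~Strack. Extreme points and majorization: economic applications. \emph{Econometrica}, 89:1557--1593, 2021.

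\bibitem{Laslier} J.-F.~Laslier. How two-party competition treats minorities. \emph{Review of Economic Design}, 7:297--307, 2002.

\bibitem{MWW} T.~Mao, B.~Wang and R.~Wang. Sums of standard uniform random variables. \emph{Journal of Applied Probability}, 56:918--936, 2019.

\bibitem{PCAM} K.~Paarporn, R.~Chandan, M.~Alizadeh and J.~R.~Marden. A General Lotto game with asymmetric budget uncertainty. arXiv:2106.12133, 2021.

\bibitem{PRG} V.~Perchet, P.~Rigollet and T.~Le~Gouic. An algorithmic solution to the Blotto game using multi-marginal couplings. arXiv:2202.07318, 2022.

\bibitem{Roberson} B.~Roberson. The Colonel Blotto game. \emph{Economic Theory}, 29:1--24, 2006.

\bibitem{Thomas} C.~Thomas. $N$-dimensional Blotto game with heterogeneous battlefield values. \emph{Economic Theory}, 65:509--544, 2018.

\bibitem{WW} B.~Wang and R.~Wang. Joint mixability. \emph{Mathematics of Operations Research}, 41:808--826, 2016.

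\end{thebibliography}

\end{document}
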